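# A short proof of the optimality of an iterative algorithm for the two-stage capacitated time minimization transportation problem with restricted flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage capacitated time minimization transportation problem with restricted flow (TSCTMTP-F), prescribed amounts are shipped in two stages that share supplies and link capacities, and the sum of the two stage times is minimized. Kaur *et al.* [*RAIRO-Oper. Res.* **58** (2024) 2733–2766] showed that their Algorithm-C finds the optimal value. This paper gives a short, self-contained proof of that theorem, for integer amounts and non-negative times. A forward induction replaces the original backward case analysis: a schedule better than all the recorded ones would prevent the algorithm from stopping. The proof covers every run of the published algorithm whose first iteration can be completed. This proviso disappears if the algorithm's own partial sum constraints are imposed from the start.

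**Mathematics Subject Classification.** 90C26, 90C27.

**Keywords.** Time transportation problem, two-stage, restricted flow, ε-constraint method.

## 1. Introduction

A transportation problem asks how a commodity should be moved from sources to destinations under limits on supply and demand. When delivery is urgent, a schedule is judged by the slowest link it uses. This leads to the time minimization transportation problem, studied by Hammer [4] among others.

Often the commodity has to be moved in two stages. Sharma *et al.* [8] considered a capacitated model in which the first stage meets the demands and the second ships the surplus. Xie and Li [9] solved this model by feasible flow computations, and Zhou and Xie [10] treated demands specified for each stage. In 2017, Kaur *et al.* [5] studied TSCTMTP-F, where the total flow of each stage is prescribed. In 2024, Kaur *et al.* [6] showed that the method of [5] can miss the optimum and proposed Algorithm-C. Their main result, Theorem 4.18, states that the best pair of stage times recorded by this algorithm is optimal.

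Recently, Paladugu and Khurana [7] extended the model to any number of stages. They give a short proof that testing all combinations of time thresholds solves the problem, and they develop a different flow algorithm. Those arguments do not give the theorem of [6], since Algorithm-C examines only one adaptively chosen sequence of restricted problems. To our knowledge, the proof in [6] is the only earlier proof of that theorem.

The present paper proves it from the definitions. The algorithm, and the passage between schedules and solutions of its auxiliary problem, are due to [6]. The induction adapts the standard reasoning behind the ε-constraint method of Haimes *et al.* [3] (see also Bérubé *et al.* [2]). The contribution is the simpler proof.

Section 2 formulates the problem and the algorithm, and Section 3 compares the two proofs. Section 4 contains the new proof. Examples are given in Section 5 and concluding remarks in Section 6.

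## 2. Mathematical formulation of TSCTMTP-F

The notation is as follows.

- $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$: the sources and the destinations.
- $a_i$, $b_j$: the supply of source $i$ and the minimum Stage-I requirement of destination $j$.
- $u_{ij}$, $t_{ij}$: the capacity and the time of link $(i,j)$.
- $F_1$, $F_2$: the total flows of Stage-I and Stage-II.

The times are non-negative reals, and all other data are non-negative integers. For a real matrix $X=\{x_{ij}\}_{I\times J}\ge0$, put $T(X)=\max\{t_{ij}: x_{ij}>0\}$, with $T(0)=0$. Define

$$S=\Big\{X:\ 0\le x_{ij}\le u_{ij},\ \ \sum_j x_{ij}\le a_i,\ \ \sum_i x_{ij}\ge b_j,\ \ \sum_{i,j}x_{ij}=F_1\Big\},$$

$$S(X)=\Big\{Y:\ 0\le y_{ij}\le u_{ij}-x_{ij},\ \ \sum_j (x_{ij}+y_{ij})\le a_i,\ \ \sum_{i,j}y_{ij}=F_2\Big\}.$$

A *schedule* is a pair $(X,Y)$ with $X\in S$ and $Y\in S(X)$. TSCTMTP-F is the problem

$$P_3\qquad \min\{T(X)+T(Y):\ (X,Y)\text{ is an integral schedule}\},$$

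where $\min\emptyset=\infty$. Let $T_2^L$ be the least $\tau\ge 0$ such that the links of time at most $\tau$ have total capacity at least $F_2$. Stage-II ships $F_2$ units on links of time at most $T(Y)$, so

$$T_2^L\le T(Y)\quad\text{for every schedule }(X,Y).\tag{1}$$

**The auxiliary problem.** Put $U_j=\sum_i u_{ij}$ and fix $M>\max t_{ij}$. Problem $P_1^*$ is the balanced transportation problem in a non-negative $(m+1)\times(n+2)$ matrix $Z=\{z_{ij}\}$ with the following data.

- The row sums are $a_1,\dots,a_m$ and $\sum_j U_j-F_1$.
- The column sums are $U_1,\dots,U_n$, $F_2$ and $\sum_i a_i-F_1-F_2$.
- The upper bounds are $z_{ij}\le u_{ij}$ and $z_{m+1,j}\le U_j-b_j$, for $i\in I$, $j\in J$.
- The time is $t_{ij}$ on $I\times J$, is $M$ on the corner cells $(m+1,n+1)$ and $(m+1,n+2)$, and is $0$ elsewhere.

The objective is to minimize the largest time of a cell with $z_{ij}>0$.

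Given $\beta\in(0,\infty]$ and $V\in[0,\infty]$, put $J_i=\{j\in J: t_{ij}<\beta\}$ for $i\in I$. The restricted problem $P_1^*(\beta,V)$ is obtained from $P_1^*$ as follows, where $t_{ij}$ always denotes the original time.

**Restriction (i).** Cell $(i,n+1)$ receives time $M$ if $J_i=\emptyset$.

**Restriction (ii).** Cell $(i,j)\in I\times J$ receives time $M$ if $t_{ij}+T_2^L\ge V$.

**Restriction (iii).** If $J_i\ne\emptyset$ and $\sum_{j\in J_i}u_{ij}<a_i$, the partial sum constraint $\sum_{j\in J_i}z_{ij}+z_{i,n+1}\le\sum_{j\in J_i}u_{ij}$ is added.

A feasible solution is *M-feasible* if it vanishes on all cells of time $M$. If one exists, then every optimal solution is M-feasible.

**Outline of the algorithms of Kaur *et al.* [6].** An M-feasible solution $Z$ gives the Stage-I matrix $X=\{z_{ij}\}_{I\times J}$. The Stage-II matrix $Y$ is built greedily.

**Algorithm-B.** For each $i\in I$, visit the links $(i,j)$ in non-decreasing order of $t_{ij}$. Let $y_{ij}$ be the smaller of $u_{ij}-x_{ij}$ and the part of $z_{i,n+1}$ not yet placed.

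**Algorithm-C.**

**Step 1.** Set $k=0$ and $\beta=V=\infty$.

**Step 2.** If $P_1^*(\beta,V)$ has no M-feasible solution, stop. Otherwise take any optimal solution, form $X^k$ and $Y^k$ as above, and record $(T_1^k,T_2^k)=(T(X^k),T(Y^k))$.

**Step 3.** Replace $V$ by $\min\{V,T_1^k+T_2^k\}$. If $T_2^k=T_2^L$, stop. Otherwise set $\beta=T_2^k$, increase $k$ by one and return to Step 2.

The output is the final value of $V$. For $k\ge1$, the problem solved in iteration $k$ is the one denoted by $P_1^*(T_2^{k-1})$ in [6].

**Remark 2.1.** The published algorithm starts with $P_1^*$ rather than $P_1^*(\infty,\infty)$. These differ only by Restriction (iii) at sources with $a_i>\sum_j u_{ij}$. At such a source, Algorithm-B may be unable to place $z_{i,n+1}$, and the published algorithm is then undefined (Example 2). If it can place all the amounts, the chosen optimal solution of $P_1^*$ satisfies Restriction (iii), so it is also optimal for $P_1^*(\infty,\infty)$. If $P_1^*$ has no M-feasible solution, neither has $P_1^*(\infty,\infty)$. Hence every well-defined run of the published algorithm is covered here.

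For $F_2>0$, our $T_2^L$ is the bound of [6, Rem. 4.12]. For $F_2=0$ the choice of bound is immaterial, because the first recorded pair is already optimal.

## 3. The existing proof and motivation

In [6], four theorems relate $P_1^*$ to the Stage-I problem, a fifth justifies Algorithm-B, and a sixth shows that the recorded times are monotone. The main proof then supposes that a better schedule exists and compares it with the last recorded pair. From there it descends through the earlier restricted problems. At each of them it distinguishes whether the schedule is infeasible, feasible but not M-feasible, or M-feasible.

Two changes shorten this argument. First, once the slack variables are eliminated, Restrictions (i) and (iii) become a single inequality, and one lemma describes all the iterations. Second, the better schedule is followed forwards from the first iteration. It then stays M-feasible throughout, so there are no cases to distinguish and the monotonicity of $T_1^k$ is not needed.

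## 4. Theoretical results

### 4.1. Schedules and M-feasible solutions

**Lemma 4.1.** *Let $\beta\in(0,\infty]$ and $V\in[0,\infty]$.*

(a) *If a schedule $(X,Y)$ satisfies $T(Y)<\beta$ and $T(X)+T_2^L<V$, then $P_1^*(\beta,V)$ has an M-feasible solution of objective value $T(X)$.*

(b) *From any M-feasible solution of $P_1^*(\beta,V)$, Algorithm-B produces a schedule $(X,Y)$ with $T(Y)<\beta$. The objective value of that solution is $T(X)$.*

*Proof.* Write $x_{ij}=z_{ij}$ and $w_i=z_{i,n+1}$ for $i\in I$, $j\in J$, and set the two corner entries to zero. The equations of the first $m$ rows and the first $n$ columns determine the other entries:
$$z_{i,n+2}=a_i-\sum_j x_{ij}-w_i,\qquad z_{m+1,j}=U_j-\sum_i x_{ij}.$$
The equation of row $m+1$ now says that $\sum_{i,j}x_{ij}=F_1$, and the upper bounds in that row say that $\sum_i x_{ij}\ge b_j$. The equation of column $n+2$ is redundant, as the problem is balanced. So the constraints of $P_1^*$ become
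$$X\in S,\qquad 0\le w_i\le a_i-\sum_j x_{ij}\quad(i\in I),\qquad \sum_i w_i=F_2.\tag{2}$$
Given (2), Restrictions (i) and (iii) amount to
$$w_i\le\sum_{j\in J_i}(u_{ij}-x_{ij})\quad(i\in I).\tag{3}$$
Indeed, (3) says $w_i=0$ when $J_i=\emptyset$, and it is the partial sum constraint when that is imposed. At the remaining sources $\sum_{j\in J_i}u_{ij}\ge a_i$, so it follows from (2). Restriction (ii) amounts to
$$x_{ij}=0\quad\text{whenever }t_{ij}+T_2^L\ge V.\tag{4}$$
Thus the M-feasible solutions are the pairs $(X,w)$ satisfying (2)–(4), and their objective value is $T(X)$.

(a) Take $w_i=\sum_j y_{ij}$. Then (2) holds because $(X,Y)$ is a schedule. Inequality (3) holds because $y_{ij}\le u_{ij}-x_{ij}$ and $y_{ij}=0$ for $j\notin J_i$. Condition (4) follows from $T(X)+T_2^L<V$.

(b) Algorithm-B visits the links with $j\in J_i$ first, and by (3) they have room for all of $w_i$. Hence $T(Y)<\beta$ and $\sum_j y_{ij}=w_i$. By (2), $Y\in S(X)$. □

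The auxiliary problems have real variables, whereas $P_3$ has integer ones. The next lemma shows that this makes no difference. It is the classical rounding argument for flows [1], on a network of the kind used in [9] and [7, Lem. 2].

**Lemma 4.2.** *For every schedule $(X,Y)$ there is an integral schedule $(X',Y')$ with $T(X')\le T(X)$ and $T(Y')\le T(Y)$.*

*Proof.* Schedules correspond to the feasible circulations in the following network, where $i\in I$ and $j\in J$.

| Arc | Flow | Bounds |
|---|---|---|
| $o\to p_i$ | $\sum_j(x_{ij}+y_{ij})$ | $[0,a_i]$ |
| $p_i\to q_{ij}$ | $x_{ij}+y_{ij}$ | $[0,u_{ij}]$ |
| $q_{ij}\to d_j$ | $x_{ij}$ | $[0,\infty)$ |
| $q_{ij}\to g_2$ | $y_{ij}$ | $[0,\infty)$ |
| $d_j\to g_1$ | $\sum_i x_{ij}$ | $[b_j,\infty)$ |
| $g_\ell\to o$, $\ell=1,2$ | $F_\ell$ | $[F_\ell,F_\ell]$ |

By conservation, no node meets exactly one arc with fractional flow. So these arcs, if there are any, contain an undirected cycle. Push flow around it until one of its arcs first becomes integral, and repeat. The bounds are integers and remain satisfied. Arcs with integral flow never change, so no unused link comes into use. □

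### 4.2. Theoretical justification of Algorithm-C

**Theorem 4.3** ([6, Thm. 4.18]). *Whichever optimal solutions are chosen in Step 2, Algorithm-C as stated in Section 2 stops, and*
$$V^*=\min_k\{T_1^k+T_2^k\}$$
*is the optimal value of $P_3$. In particular, no pair is recorded if and only if $P_3$ is infeasible.*

*Proof.* By Lemma 4.1(b), every $(X^k,Y^k)$ is a schedule and $T_2^0>T_2^1>\cdots$. Since $T$ takes finitely many values, the algorithm stops. By Lemma 4.2, the optimal value of $P_3$ is at most $V^*$.

Suppose that some schedule has $T(X)+T(Y)<V^*$. Since $V\ge V^*$ throughout the run, (1) gives $T(X)+T_2^L<V$ in every iteration. Consider an iteration $k$ that begins with $\beta>T(Y)$, as iteration $0$ does. By Lemma 4.1(a), it records a pair with $T_1^k\le T(X)$. Therefore
$$T_2^k\ \ge\ V^*-T_1^k\ \ge\ V^*-T(X)\ >\ T(Y)\ \ge\ T_2^L.\tag{5}$$
So the algorithm does not stop in iteration $k$, and iteration $k+1$ again begins with $\beta=T_2^k>T(Y)$. By induction it never stops, a contradiction. □

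The monotonicity result of [6, Thm. 4.17] follows from the same description of the restricted problems.

**Corollary 4.4.** *Consecutive recorded pairs satisfy $T_1^k\le T_1^{k+1}$ and $T_2^{k+1}<T_2^k$. Algorithm-C performs at most $mn+1$ iterations.*

*Proof.* During the run, $\beta$ decreases and $V$ does not increase. So (3) and (4) can only become tighter, and the minimum of $T(X)$ cannot fall. The finite values taken by $\beta$ are strictly decreasing entries of the time matrix. □

## 5. Numerical examples

**Example 1.** Take problem Ex-2 of [6], with $a_i=300$, $b_j=u_{ij}=200$, $F_1=500$, $F_2=100$ and
$$\{t_{ij}\}=\begin{pmatrix}20&22\\18&24\\30&32\end{pmatrix}.$$
Here $T_2^L=18$.

*Iteration 0.* An optimal solution is $x_{11}=100$, $x_{12}=x_{21}=200$, $w_2=100$, the other entries of $(X,w)$ being zero. Algorithm-B gives $y_{22}=100$, and the pair $(22,24)$ is recorded.

*Iteration 1.* Now $\beta=24$ and $V=46$. Conditions (3) and (4) exclude source 3 and require $w_2\le200-x_{21}$. A Stage-I time of 22 would exhaust both source 1 and link $(2,1)$, forcing $w=0$. So an optimal solution is $x_{11}=x_{21}=x_{22}=100$, $x_{12}=200$, $w_2=100$. It gives $y_{21}=100$ and the pair $(24,18)$. As $18=T_2^L$, the algorithm stops with the optimal value 42.

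**Example 2.** This instance shows why Remark 2.1 is needed. Let $m=2$, $n=1$, $a_1=a_2=2$, $u_{11}=t_{11}=1$, $u_{21}=t_{21}=2$ and $b_1=F_1=F_2=1$. Then $x_{11}=w_1=1$, $x_{21}=w_2=0$ is optimal for $P_1^*$. However, link $(1,1)$ is full, so Algorithm-B cannot place $w_1$. In $P_1^*(\infty,\infty)$, inequality (3) reads $w_1\le1-x_{11}$ and excludes this solution. The first pair is then $(1,2)$, which is optimal.

## 6. Concluding remarks

(1) The optimality of Algorithm-C rests on the description (2)–(4) of its restricted problems and on the inequality (5). No result of [6] is assumed, and no rule for breaking ties is required.

(2) If the restricted problems are solved in integers, Lemma 4.2 can be omitted. The proofs of Lemma 4.1 and Theorem 4.3 hold unchanged with integer variables, and the best recorded schedule is then itself an optimal solution of $P_3$.

(3) Only inequality (1) is used about $T_2^L$. Any other non-negative lower bound on the Stage-II time may replace it in Restriction (ii) and Step 3.
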